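\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\h}{\mathbf{h}}

\begin{document}

\begin{center}
{\LARGE Optimal $L^2$ exponents for variable bandwidth density estimators with the classical compactly supported radial kernels}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\bigskip\textbf{Abstract}
\end{center}

Consider the kernel density estimator on $\R^d$ with one bandwidth per observation, the bandwidths being arbitrary functions of the whole sample. We find the best exponent of its global $L^2$ error for a class of radial kernels that vanish to a finite order $s$ at the boundary of the unit ball. The class contains the uniform ($s=0$), Epanechnikov ($s=1$), biweight ($s=2$), triweight and tricube ($s=3$) kernels. For normal densities, and when $s\le 3$ for all compactly supported densities with three bounded derivatives, the smallest possible error is $n^{-\gamma+o(1)}$, where
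$$\gamma=\min\left\{\frac12,\ \frac2d\cdot\frac{2s+d+1}{2s+d+5}\right\}.$$
The lower bound holds at every bounded density with finite moments of all orders, even for bandwidths chosen with knowledge of the density. For $s\le3$, the best exponent of data-driven bandwidths over a sufficiently large H\"older ball of compactly supported densities of smoothness $\beta$ is $\min\{\beta/(2\beta+d),\gamma\}$. So the choice among these kernels can change the rate of convergence.

\section{Introduction}

Let $X_1,\dots,X_n$ be independent random vectors with common density $f$ on $\R^d$, and let $K$ be a symmetric probability density. Giving each observation its own bandwidth leads to the estimator
\begin{equation}\label{vk}
f_n(t;\h)=\frac1n\sum_{i=1}^n\frac1{h_i^d}K\left(\frac{t-X_i}{h_i}\right),\qquad \h=(h_1,\dots,h_n)\in(0,\infty)^n,
\end{equation}
of Breiman, Meisel and Purcell \cite{BMP}. It is a probability density however $\h$ is chosen. With the best common bandwidth, its error at a smooth density is of order $n^{-2/(4+d)}$. The kernel then enters only through a constant, which Epanechnikov \cite{Ep} minimized.

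Abramson \cite{Ab} found that taking $h_i$ proportional to $f(X_i)^{-1/2}$ removes the leading term of the bias. Terrell and Scott \cite{TS} and Hall, Hu and Marron \cite{HHM} showed that the large bandwidths in the tails can undo this gain. McKay \cite{McK} and Jones, McKay and Hu \cite{JMH} restored it by clipping the bandwidths. Gin\'e and Sang \cite{GS} proved that the plug-in versions attain the minimax sup-norm rate for $C^4$ densities in every dimension and for $C^6$ densities on the line. Nakarmi and Sang \cite{NS} obtained a central limit theorem at the rate $n^{-4/(8+d)}$ and an expansion of the integrated mean squared error. Both papers use compactly supported radial kernels, and both are confined to a bounded region on which $f$ is bounded away from zero. Sain and Scott \cite{SS} optimized the bandwidth function numerically for the global error. Devroye and Lugosi \cite{DL} studied the different problem of tuning a bandwidth that depends on $t$.

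These works analyze particular rules and leave open how accurate (\ref{vk}) can be on the whole space. The limiting variance in \cite{NS} suggests that deterministic bandwidth functions will not give the answer. It shows that the fluctuation of the plug-in bandwidths contributes at the same order as the noise of the estimator. There it increases the variance, but other data-dependent bandwidths might cancel the noise. We therefore study
\begin{equation*}
\Delta_n=\inf_{\h\in(0,\infty)^n}\|f_n(\cdot;\h)-f\|_2,
\end{equation*}
where the norm is that of $L^2(\R^d)$. No bandwidth rule has a smaller error than $\Delta_n$.

We consider radial kernels that behave like $(1-|x|)_+^s$ at the boundary of the unit ball and are regular inside it, in the sense of condition (K) below. Put
\begin{equation}\label{gamma}
m=s+\frac{d+1}2,\qquad \gamma=\min\left\{\frac12,\ \frac{2m}{d(m+2)}\right\}.
\end{equation}
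Theorem \ref{oracle} shows that $\E\Delta_n^2=n^{-2\gamma+o(1)}$ for finite normal mixtures and, if $s\le3$, for all compactly supported densities with three bounded derivatives. Theorem \ref{true} shows, for $s\le3$, that the best exponent of true estimators of the form (\ref{vk}) over large H\"older balls of compactly supported densities is $\min\{\beta/(2\beta+d),\gamma\}$. For example, the Epanechnikov kernel attains the minimax rate on these balls for every $\beta$ when $d\le2$. When $d\ge4$, no bandwidths give it the global rate $n^{-4/(8+d)}$, even at a normal density.

The exponent balances two terms. For light-tailed densities, bandwidths of typical size $H$ cost a global bias $H^2$. The $n$ bandwidths can cancel the noise at frequencies up to about $n^{1/d}$, and the noise above that frequency has size $(nH^d)^{-m/d}$. The main difficulty is to prove that the higher frequencies cannot be cancelled as well. The Fourier transform of $K$ oscillates, so the bandwidths control the phases of the summands. Convexity arguments do not help, because averages of $K$ over the bandwidth can be infinitely smooth.

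We overcome this by conditioning on a small part of the sample together with its optimized bandwidths. This is the pinning, or correlation rounding, device of Montanari \cite{Mo} and Raghavendra and Tan \cite{RT}. It reduces the problem to a maximal inequality for orthonormal systems of waves. Estimates for such systems go back to Frank and Sabin \cite{FS}, and maximal versions are studied in \cite{KKS,KLS}. We prove the version needed here from the decoupling theorem of Bourgain and Demeter \cite{BD}, in the spirit of Wolff \cite{Wo}. Our upper bound uses the approximation of a zonoid by a random zonotope \cite{BLM,Ta}, repeated at a sequence of scales. For $s=0$, the exponent $m/d$ is the one familiar from Beck's work on irregularities of distribution \cite{Be}. Improving a kernel estimator through its weights, as in \cite{TLR}, is by contrast a linear problem.

Section \ref{prelim} collects estimates for the kernels and the densities. Section \ref{bias} treats the bias, and Section \ref{variance} determines how much of the noise can be cancelled. The two theorems are stated and proved in Section \ref{rates}. Section \ref{examples} evaluates them for the usual kernels.

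\section{Preliminary estimates}\label{prelim}

We write $\widehat\varphi(\xi)=\int e^{-ix\cdot\xi}\varphi(x)dx$, $\varphi_r=r^{-d}\varphi(\cdot/r)$, $\langle\xi\rangle=1+|\xi|$ and $[\xi]=\min(1,|\xi|)$. Positive constants $c,C$ may change from line to line. A symbol of order $a$ is a smooth function $A$ on $[1,\infty)$ with $|A^{(j)}(v)|\le C_jv^{a-j}$ for all $j$. The following condition is in force throughout.

\medskip\noindent\textbf{(K)} $K(x)=\kappa(|x|)$ is a probability density that vanishes for $|x|\ge1$. On $[0,1)$ we have $\kappa(r)=(1-r)^s\kappa_0(r)$, where $s\ge0$, $\kappa_0\in C^\infty[0,1]$ and $\kappa_0(1)>0$. The derivatives of $\kappa$ of odd order less than $s$ vanish at $0$.

\medskip
This covers the normalized versions of $(1-|x|^2)_+^s$, of the triangular kernel $(1-|x|)_+$ and of the tricube kernel $(1-|x|^3)_+^3$. Write $\widehat K(\xi)=k(|\xi|)$. The function $k$ is even and entire, with $k(0)=1$ and $k''(0)<0$.

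\begin{proposition}\label{fourier}
{\rm(a)} For every $v\ge0$ there is a complex measure $\nu_v$ on $\R$, of total variation at most $C\langle v\rangle^{-m}$, such that $k(vu)=\int e^{itu}\nu_v(dt)$ for $1\le u\le2$. Moreover $\int_1^2k(vu)^2du\ge c\langle v\rangle^{-2m}$, and every derivative of $\widehat K$ is $O(\langle\xi\rangle^{-m})$.

{\rm(b)} Let $\psi=(K-K_{1+\theta})/2$ and $W_\theta(\xi)=\min(1,\theta\langle\xi\rangle)\langle\xi\rangle^{-m}$. Uniformly in all sufficiently small $\theta>0$,
\begin{equation}\label{elliptic}
|D^j\widehat\psi(\xi)|\le C_jW_\theta(\xi)\min(1,[\xi]^{2-j}),\qquad
\int_1^2\widehat\psi(u\xi)^2du\ge cW_\theta(\xi)^2[\xi]^4 .
\end{equation}
\end{proposition}

\begin{proof}
We first show that for $v\ge1$
\begin{equation}\label{symbol}
k(v)=A_0(v)+2\,{\rm Re}\,(A_1(v)e^{iv}),
\end{equation}
where $A_0,A_1$ are symbols of order $-m$ and $v^mA_1(v)\to a\ne0$. Split $K$ smoothly into radial parts supported in $|x|\le2/3$ and in $|x|\ge1/3$. Up to a smooth function, the first part has derivatives of order $j$ that are $O(|x|^{s-j})$. Its transform $A_0$ is therefore a symbol of order $-d-s\le-m$.

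The transform of the surface measure of the unit sphere is $2\,{\rm Re}\,(S(v)e^{iv})$, where $S$ is a symbol of order $-(d-1)/2$ with nonzero leading coefficient \cite[Ch.~VIII]{St2}. So the second part contributes
$$A_1(v)=\int_0^{2/3}u^sg(u)S(v(1-u))e^{-ivu}du,$$
where $g$ is smooth, $g(0)>0$, and $g$ vanishes to infinite order at $2/3$. The endpoint expansion \cite[\S2.8]{Er} gives an extra factor $v^{-s-1}$ with a nonzero coefficient. A derivative in $v$ either falls on $S$ or brings down a factor $u$, and so gains $v^{-1}$. This proves (\ref{symbol}) and the bound on the derivatives of $\widehat K$.

For (a), multiply $k(vu)$ by a smooth cutoff in $u$ that equals $1$ on $[1,2]$ and is supported in $[1/2,3]$. Then apply Fourier inversion, term by term in (\ref{symbol}) when $v\ge2$. The lower bound follows from (\ref{symbol}) for large $v$, and from analyticity and continuity for bounded $v$.

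The first bound in (b) follows from the mean value theorem and $\nabla\widehat K(0)=0$. For the second, put $v=|\xi|$. As $\theta\to0$, $\widehat\psi(\xi)/(\theta v^2)$ converges locally uniformly to $-k'(v)/(2v)$, which is entire and nonzero at $0$. This settles bounded $v$. As $v\to\infty$ and $\theta\to0$, (\ref{symbol}) gives
$$\widehat\psi(\xi)=2|a|v^{-m}\sin(\theta v/2)\sin\big((1+\theta/2)v+\arg a\big)+o(W_\theta(\xi)).$$
The product of the two sines has mean square at least $c\min(1,\theta v)^2$ over $[v,2v]$.
\end{proof}

The upper bound requires control of $f$ where it is small. For $0<\alpha\le1/2$ we use the following condition, with a constant $M$.

\medskip\noindent\textbf{(F$_\alpha$)} $f\le M$, and $\nabla f$ is locally Lipschitz. There is a $1$-Lipschitz function $\rho:\R^d\to[0,1]$, with the same zeros as $f$, such that
$$\rho|\nabla f|\le f,\qquad \rho^2|D^2f|\le f\ \text{ a.e.},\qquad \int_{f>0}f^{2-2\alpha}\rho^{-2d\alpha}\le M .$$

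Let ${\cal P}(\beta,L)$ be the set of densities on $\R^d$ that vanish outside $[-L,L]^d$ and have $\beta$-H\"older norm at most $L$ on $\R^d$. For integer $\beta$, this means that the derivatives of order $\beta-1$ are Lipschitz.

\begin{proposition}\label{classes}
Let $0<\alpha\le1/2$. Every finite mixture of nondegenerate normal densities satisfies {\rm(F$_\alpha$)}. All densities in ${\cal P}(\beta,L)$ satisfy it, with a common $M$, in each of the following cases:

{\rm(a)} $\beta\ge2$ and $\alpha\le2/(d+2)$;

{\rm(b)} $\beta\ge3$, $\alpha<5/(2d+4)$ and $\alpha\le3/(d+3)$.
\end{proposition}

\begin{proof}
For normal mixtures take $\rho=c/(1+|x|)$. In case (a), nonnegativity and Taylor's formula give $|\nabla f|^2\le Cf$, so $\rho=c\sqrt f$ works.

In case (b), let $L'\ge1$ be a Lipschitz constant for $D^2f$. Define $\rho_0\ge0$ by $|D^2f|\rho_0^2+L'\rho_0^3=f$. Taylor's formula at distance $\rho_0$ gives $\rho_0|\nabla f|\le2f$. Differentiating the defining equation gives $(2f/\rho_0)|\nabla\rho_0|\le3f/\rho_0$ a.e.\ on $\{f>0\}$. So $\rho=c\rho_0$ has the required pointwise properties.

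We have $\rho^{-1}\le Cf^{-1/3}+C(|D^2f|/f)^{1/2}$ and $\alpha\le3/(d+3)$. Hence the integrand in (F$_\alpha$) is at most $C+Cf^{-a}|D^2f|^{d\alpha}$, where $a=(d+2)\alpha-2$ satisfies $a<1/2$ and $3a\le d\alpha$. We may assume $a>0$. The norm $|D^2f|$ is controlled by finitely many second directional derivatives. It therefore suffices to bound $\int(|g''|^3/g)^a$ for the restriction $g$ of $f$ to a line.

If $\mu=|g''(t)|>0$, then $\mu/2\le|g''|\le3\mu/2$ on the interval $I$ of length $\mu/L'$ centered at $t$. Thus $|\{g\le y\}\cap I|\le C\sqrt{y/\mu}$ for all $y>0$, and $\int_I(|g''|^3/g)^a\le C|I|$. These intervals lie in the support of $g$. Every compact subset of $\{g''\ne0\}$ is covered by finitely many of them with overlap at most two, and summing completes the proof.
\end{proof}

\section{Bias}\label{bias}

Smoothing with a symmetric kernel decreases the integral of a concave function. For light-tailed densities this makes large bandwidths costly, however they are arranged.

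\begin{proposition}\label{large}
Suppose that $f\in L^2$ has finite moments of all orders, and let $\varepsilon>0$. With probability tending to one, simultaneously for all $\h$,
$$\|f_n(\cdot;\h)-f\|_2\ge n^{-\varepsilon}\Big(n^{-1/2}+\frac1n\sum_{i=1}^n\min(h_i^2,1)\Big).$$
\end{proposition}

\begin{proof}
Let $P_n$ and $P$ be the empirical and the true distribution. Put $S_1=\int x_1\,d(P_n-P)$, $S_2=\int|x|^2d(P_n-P)$ and $T=n^{\varepsilon/(d+4)}$, and define
$$\phi(x)=(T^2-|x-v|^2)_+,\qquad v=(-{\rm sign}(S_1)T/4,0,\dots,0).$$
With probability tending to one we have $\max_i|X_i|\le T/4$ and, by the central limit theorem,
$$\int\phi\,d(P_n-P)\le-S_2-T|S_1|/2\le-n^{-1/2}.$$
If $|x-v|\le T/2$, then $\phi(x)-\frac12(\phi(x+y)+\phi(x-y))\ge\min(|y|^2,T^2/4)$ for every $y$. By the symmetry of $K$,
$$\int\phi(t)\big(f(t)-f_n(t;\h)\big)dt\ge n^{-1/2}+\frac cn\sum_i\min(h_i^2,1).$$
Since $\|\phi\|_2\le Cn^{\varepsilon/2}$, the result follows.
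\end{proof}

We next set up the candidate bandwidths for the upper bound. Fix $0<\alpha\le\gamma$, a density satisfying (F$_\alpha$), and a small $\eta>0$. Until the end of Section \ref{low}, constants may depend on $d,K,\alpha,\eta,M$, and $n$ exceeds such a constant.

The regularized distance \cite[Ch.~VI]{St1} from $(x,0)$ to the set $\{(x',y):|y|\ge\rho(x')\}$ is comparable to $\rho(x)$. Replacing $\rho$ by a small multiple of it and enlarging $M$, we may assume that $\rho$ is smooth on $\{f>0\}$ and that $\rho|D^2\rho|\le C$. On $\{f>0\}$ define
$$N=nf\rho^d,\qquad b=n^{3\eta}\rho N^{-\alpha/2},\qquad \ell=n^\eta b/\rho,\qquad\lambda=N^{1/d-\alpha/2}.$$
Here $b$ is the local bandwidth, and frequencies between $\ell/b$ and $\lambda/b$ will be cancelled. Each $g\in\{f,\rho,b,\ell,\lambda\}$ satisfies $\rho|\nabla g|+\rho^2|D^2g|\le Cg$. So for some $c_0>0$, each of them stays within ten percent of $g(x)$ on the ball $B_x$ with center $x$ and radius $c_0\rho(x)$.

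Since $\alpha\le\gamma$, on $\{\ell\le2\}$ we have $1\le N\le Mn$, $\lambda\ge1$ and
\begin{equation}\label{scales}
nfb^d=n^{3d\eta}\lambda^d,\qquad\lambda^{-2m}\le N^{-2\alpha},\qquad N^{-1}\le N^{-2\alpha},\qquad\ell^{d-4}\le C\lambda^d .
\end{equation}
In particular $b^{-d}\le nf\le Mn$ there. Also,
\begin{equation}\label{integral}
n^{-16\eta}\int f^2\ell^4=\int f^2N^{-2\alpha}\le Mn^{-2\alpha}.
\end{equation}

Let $\chi:[0,\infty)\to[0,1]$ be smooth, with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. Let $\varpi$ be a smooth probability density supported in $[1,20]$ and positive on $[2,19]$. Using auxiliary randomization, attach a radius $R_i$ to each $X_i$ so that the pairs $Z_i=(X_i,R_i)$ are i.i.d.\ with density
$$p(x,r)=f(x)\chi(\ell(x))\,\varpi(r/b(x))/b(x)$$
on $\{r<\infty\}$. The remaining mass is placed at $r=\infty$. For $z=(x,r)$ write $\varphi[z]=\varphi_r(\cdot-x)$, and put $\varphi[z]=0$ if $r=\infty$. Allowing infinite bandwidths does not change $\Delta_n$, since $\|K_r\|_2\to0$ as $r\to\infty$.

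Finally, for $1\le j\le J=\lceil2/\eta\rceil$ put
$$\theta_j=n^{-j\eta},\qquad\bar K_j=\tfrac12(K+K_{1+\theta_j}),\qquad\psi_j=\tfrac12(K-K_{1+\theta_j}).$$
The subscript $j$ on $\bar K$ and $\psi$ is an index and does not denote a dilation.

\begin{proposition}\label{mean}
For each $j$, $\|\E\bar K_j[Z_1]-f\|_2\le Cn^{8\eta-\alpha}$.
\end{proposition}

\begin{proof}
We have $\E\bar K_j[Z_1]=\int(\bar K_j)_r*p(\cdot,r)\,dr$. By symmetry, the integrand at $t$ differs from $p(t,r)$ by at most $Cr^2\,{\rm ess\,sup}_{|x-t|\le2r}|D_x^2p(x,r)|$. The second derivative is at most $Cf(x)/(\rho(x)^2b(x))$, and it vanishes unless $\ell(x)\le2$ and $b(x)\le r\le20b(x)$. In that case $|x-t|\le80n^{-\eta}\rho(x)$, so $t\in B_x$. Therefore
$$|\E\bar K_j[Z_1]-f|\le Cfb^2/\rho^2+f1_{\{\ell\ge1\}}\le Cf\ell^2$$
on $\{f>0\}$, and the left side vanishes elsewhere. Now use (\ref{integral}).
\end{proof}

\section{Variance}\label{variance}

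\subsection{Cancellation at low frequencies}\label{low}

We divide the sample into $J$ groups. An observation in group $j$ will receive one of the two bandwidths $R_i$ and $(1+\theta_j)R_i$, so it contributes $\bar K_j[Z_i]\pm\psi_j[Z_i]$. The signs in the first group cancel the sampling noise. The signs in each later group cancel the rounding error of the preceding one.

Put $\delta_n=n^{(d+9)\eta-\alpha}$, and define dual norms on real $L^2(\R^d)$ by
$$\|\phi\|_{(j)}=\E|\langle\phi,\psi_j[Z_1]\rangle|+\delta_n\|\phi\|_2,\qquad\|e\|_{(j)}^*=\sup_{\|\phi\|_{(j)}\le1}\langle\phi,e\rangle .$$
For bounded $g$ and $w\in L^2$,
\begin{equation}\label{dual}
\Big\|\int g(z)\psi_j[z]p(z)dz+w\Big\|^*_{(j)}\le\|g\|_\infty+\|w\|_2/\delta_n .
\end{equation}
Let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs, independent of the $Z_i$.

\begin{proposition}\label{rademacher}
Let $\varphi$ be $\psi_j$, or $\psi_{j-1}$ if $j\ge2$, or one of $\bar K_1,\dots,\bar K_J$ if $j=1$. For every $q\ge2$ and every nonrandom $I\subset\{1,\dots,n\}$,
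$$\E\Big(\Big\|\frac1n\sum_{i\in I}\epsilon_i\varphi[Z_i]\Big\|^*_{(j)}\Big)^q\le C_qn^{-q\eta/4}.$$
\end{proposition}

\begin{proof}
By Proposition \ref{fourier}, $|\widehat\varphi|\le C\langle\xi\rangle^{-m}$, and $\widehat\varphi$ and each of its derivatives are $O(n^\eta W_{\theta_j})$. For $z=(x,r)$ with $p(z)>0$ we construct a decomposition
\begin{equation}\label{repro}
\varphi[z]=\int\Gamma(z,z')\psi_j[z']p(z')dz'+w(z).
\end{equation}
If $\ell(x)>1/2$, take $\Gamma=0$ and $w(z)=\varphi[z]$. For $r=\infty$ both terms are zero.

Otherwise let $b_0,\ell_0,\lambda_0$ be the powers of two in $[4b(x),8b(x))$, $(\ell(x)/2,\ell(x)]$ and $[\lambda(x),2\lambda(x))$, respectively. For $1\le u\le2$ define $G_{z,u}$ by
$$\widehat G_{z,u}(\xi)=\Xi(\xi)\,\frac{\widehat\varphi(r\xi/b_0)\widehat\psi_j(u\xi)}{\int_1^2\widehat\psi_j(v\xi)^2dv},\qquad\Xi(\xi)=\chi(|\xi|/\lambda_0)\big(1-\chi(|\xi|/\ell_0)\big).$$
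By (\ref{elliptic}), $|D^a\widehat G_{z,u}|\le C_an^\eta[\xi]^{-2-a}$ for all $a\ge0$. The support lies in $\ell_0\le|\xi|\le2\lambda_0$. With (\ref{scales}), this gives
\begin{equation}\label{G}
\|G_{z,u}\|_\infty+\|G_{z,u}\|_2^2\le Cn^{2\eta}\lambda^d\log n,\qquad|G_{z,u}(y)|\le C_an^\eta\lambda^d\ell^{-2}(\ell|y|)^{-a}.
\end{equation}
The function
$$\int_1^2\int b_0^{-d}G_{z,u}\Big(\frac{x'-x}{b_0}\Big)\psi_j[(x',ub_0)]\,dx'du$$
has Fourier transform $\Xi(b_0\xi)\widehat{\varphi[z]}(\xi)$. If $x'\notin B_x$, then $\ell|x'-x|/b_0\ge cn^\eta$. By (\ref{G}) with $a$ large, restricting $x'$ to $B_x$ changes this function by at most $1/n$ in $L^2$. So (\ref{repro}) holds with
$$\Gamma(z,z')=\frac{G_{z,r'/b_0}((x'-x)/b_0)}{b_0^{d+1}p(z')}\,1_{\{x'\in B_x,\ b_0\le r'\le2b_0\}}$$
and
$$\|w(z)\|_2^2\le Cb^{-d}(\lambda^{d-2m}+\ell^d)+Cn^{-2}.$$

Where $\Gamma(z,z')\ne0$, we have $\ell(x')\le1$ and $r'/b(x')\in[2,19]$, so $p(z')\ge cf(x')/b_0$. For fixed $z'$, the triple $(b_0,\ell_0,\lambda_0)$ takes boundedly many values on $\{z:\Gamma(z,z')\ne0\}$. Once this triple and $r$ are fixed, $G_{z,u}$ does not depend on $x$. Integrating in $x$ first, and using (\ref{G}) and (\ref{scales}), we obtain
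$$\frac1n\sup_z|\Gamma(z,z')|+\frac1n\E\Gamma(Z_1,z')^2\le Cn^{-\eta}\log n .$$
Let $g(z')=n^{-1}\sum_{i\in I}\epsilon_i\Gamma(Z_i,z')$. By Bernstein's inequality, for each $z'$,
$$\PP(|g(z')|>n^{-\eta/4})\le2\exp(-cn^{\eta/2}/\log n).$$
We have $|g|\le Cn$, and $\|\psi_j[z']\|_2\le C\sqrt n$ wherever $p(z')>0$. By Jensen's inequality and Fubini's theorem, the $L^2$ norm of $\int g1_{\{|g|>n^{-\eta/4}\}}\psi_j[z']p(z')dz'$ therefore has $q$th moment at most $C_qn^{-q}$.

It remains to treat the terms $w(Z_i)$. By (\ref{scales}), $\|w(z)\|_2^2\le Cn^{1+d\eta}fN^{-2\alpha}+Cn^{-2}$ if $\ell\le1/2$. Otherwise $\|w(z)\|_2^2\le Cnf\le Cnf\ell^4$. In both cases we also have $\|w(z)\|_2^2\le Cn$. By (\ref{integral}), the independent variables $n^{-2}\|w(Z_i)\|_2^2$ have total mean at most $Cn^{(d+16)\eta-2\alpha}$, and each is at most $C/n$.

The Khinchin--Kahane and Rosenthal inequalities now give
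$$\E\Big\|\frac1n\sum_{i\in I}\epsilon_iw(Z_i)\Big\|_2^q\le C_q(n^{-\eta}\delta_n)^q .$$
The proposition follows from (\ref{dual}) and (\ref{repro}).
\end{proof}

\begin{proposition}\label{upper}
Under {\rm(F$_\alpha$)} with $\alpha\le\gamma$, we have $\E\Delta_n^2\le C\delta_n^2$.
\end{proposition}

\begin{proof}
Partition $\{1,\dots,n\}$ into sets $I_1,\dots,I_J$ of size at least $n/(2J)$. Write $y_i=\psi_j[Z_i]$ for $i\in I_j$, and put
$$e_0=\frac1n\sum_{j=1}^J\sum_{i\in I_j}\big(\bar K_j[Z_i]-\E\bar K_j[Z_i]\big).$$
Consider $\|e_0\|^*_{(1)}$ together with the random variables
\begin{align*}
U_j&=\E_\epsilon\Big\|\frac1n\sum_{i\in I_j}\epsilon_iy_i\Big\|^*_{(j+1)},&&j<J,\\
V_j&=\sup_{\|\phi\|_{(j)}\le1}\Big|\frac1n\sum_{i\in I_j}\big(|\langle\phi,y_i\rangle|-\E|\langle\phi,y_i\rangle|\big)\Big|,&&j\le J.
\end{align*}
By Proposition \ref{rademacher}, symmetrization and contraction \cite[Lemma 6.3, Theorem 4.12]{LT}, they all have $q$th moments $O(n^{-q\eta/4})$. So outside an event of probability $O(1/n)$, they are all at most $1/(8J)$. On the exceptional event we use $\Delta_n^2\le\|f\|_2^2\le M$.

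Fix a sample outside that event. We construct $e_1,\dots,e_J$ inductively. Suppose that $\|e_{j-1}\|^*_{(j)}\le1/(4J)$. The bound on $V_j$ gives, for every $\phi$,
$$-\langle\phi,e_{j-1}\rangle\le\frac{\|\phi\|_{(j)}}{4J}\le\frac1n\sum_{i\in I_j}|\langle\phi,y_i\rangle|+\delta_n\|\phi\|_2 .$$
The right side is the support function of the closed convex set $\{n^{-1}\sum_{I_j}a_iy_i+w:|a_i|\le1,\ \|w\|_2\le\delta_n\}$. Hence there are $a_i\in[-1,1]$ with
\begin{equation}\label{cancel}
\Big\|e_{j-1}+\frac1n\sum_{i\in I_j}a_iy_i\Big\|_2\le\delta_n .
\end{equation}
Take independent signs $\sigma_i$ with means $a_i$, and put $e_j=n^{-1}\sum_{I_j}(\sigma_i-a_i)y_i$. If $j<J$, symmetrization gives $\E_\sigma\|e_j\|^*_{(j+1)}\le2U_j\le1/(4J)$. We fix signs that satisfy this bound and continue.

At the last step any signs will do. Indeed, (\ref{elliptic}) and $2m\ge d+1$ give $\|\psi_J\|_2^2\le C\theta_J$, so $\|e_J\|_2\le C(n\theta_J)^{1/2}\le C\delta_n$.

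For $i\in I_j$ let $h_i=R_i$ if $\sigma_i=1$, and $h_i=(1+\theta_j)R_i$ otherwise. Then
$$f_n(\cdot;\h)=\sum_{j=1}^J\frac{|I_j|}n\E\bar K_j[Z_1]+\sum_{j=1}^J\Big(e_{j-1}+\frac1n\sum_{i\in I_j}a_iy_i\Big)+e_J .$$
Proposition \ref{mean} and (\ref{cancel}) give $\Delta_n\le C\delta_n$.
\end{proof}

\subsection{Absence of cancellation at high frequencies}\label{high}

In this subsection $d\ge2$, and the notation of the preceding construction is no longer in use. Let ${\cal A}=\{\xi\in\R^d:1\le|\xi|\le2\}$. Norms and inner products without a subscript are those of complex $L^2({\cal A})$. For $x\in\R^d$ and $t\in\R$ put
$$a_{x,t}(\xi)=e^{-ix\cdot\xi+it|\xi|}.$$
Polar coordinates and the decay of the transform of surface measure give
\begin{equation}\label{decay}
|\langle a_{x,t},a_{x',t'}\rangle|\le C|x-x'|^{-(d-1)/2}.
\end{equation}
The next proposition says that a subspace can correlate with these waves only for a limited set of centers $x$, even when $t$ is chosen separately for each center.

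\begin{proposition}\label{maximal}
Let $\Pi$ be an orthogonal projection of rank at most $R$ in $L^2({\cal A})$, where $R\ge1$. For $0<\tau\le1$,
$$\big|\{x\in\R^d:\sup_t\|\Pi a_{x,t}\|>\tau\}\big|\le C\tau^{-12}R\log^6(2R/\tau).$$
\end{proposition}

\begin{proof}
We use cone decoupling \cite[Theorem 1.2]{BD} in the following form. Let $S$ run over boundedly overlapping spherical caps of radius $\vartheta$. Suppose that $g_S$ has Fourier support in the set of $(\zeta,\omega)\in\R^d\times\R$ with $|\zeta|\asymp1$, $\zeta/|\zeta|\in S$ and $|\omega-|\zeta||\le C\vartheta^2$. Then for $p\ge2(d+1)/(d-1)$ and $\varepsilon>0$,
$$\Big\|\sum_Sg_S\Big\|_p\le C_{p,\varepsilon}\,\vartheta^{-\frac{d-1}2+\frac{d+1}p-\varepsilon}\Big(\sum_S\|g_S\|_p^2\Big)^{1/2}.$$
There are $O(\vartheta^{1-d})$ caps. Taking $p=6$ and using H\"older's inequality, we get
\begin{equation}\label{decouple}
\Big\|\sum_Sg_S\Big\|_6^6\le C\vartheta^{6-4d-1/2}\sum_S\|g_S\|_6^6 .
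\end{equation}
This inequality is invariant under dilations and under $\omega\mapsto-\omega$.

Let $\Pi(\xi,\xi')$ be the kernel of $\Pi$, so that $\iint|\Pi(\xi,\xi')|^2\le R$. With $\zeta=\xi-\xi'$ and $\omega=|\xi|-|\xi'|$,
$$u(x,t):=\|\Pi a_{x,t}\|^2=\iint\Pi(\xi,\xi')e^{i(x\cdot\zeta-t\omega)}d\xi d\xi'=\int F(\zeta,\omega)e^{i(x\cdot\zeta-t\omega)}d\zeta d\omega .$$
Here $F$ is integrable and supported in $|\omega|\le|\zeta|\le4$.

Let $w(\zeta,\omega)$ be the density of the image of Lebesgue measure on ${\cal A}^2$ under this change of variables. Fix $\zeta$, and put $v=|\xi|+|\xi'|\in[2,4]$. The distance from $\xi$ to the line $\R\zeta$ is
$$r=\sqrt{(v^2-|\zeta|^2)(|\zeta|^2-\omega^2)}\big/(2|\zeta|).$$
After integration over rotations about this line, $d\xi$ becomes $c_d|\xi||\xi'||\zeta|^{-1}r^{d-3}dv\,d\omega$. This gives the first of the bounds
\begin{equation}\label{fibre}
w(\zeta,\omega)\le C|\zeta|^{-1}(1-\omega^2/|\zeta|^2)^{(d-3)/2},\qquad\int_{w>0}|F|^2/w\le R .
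\end{equation}
The second follows from the Cauchy--Schwarz inequality on the fibres.

Use a smooth dyadic partition of unity to split $u$ into pieces $u_{\sigma,\vartheta}$ with frequencies $|\zeta|\asymp\sigma$ and $1-|\omega|/|\zeta|\asymp\vartheta^2$. For small $\vartheta$, treat the two signs of $\omega$ separately and split further into pieces $g_S$ according to the cap containing $\zeta/|\zeta|$. For $\vartheta\asymp1$ no further splitting is needed. Each multiplier is adapted to a box with sides $\sigma,\sigma\vartheta,\dots,\sigma\vartheta,\sigma\vartheta^2$, so its convolution kernel has bounded $L^1$ norm. By (\ref{fibre}),
\begin{equation}\label{two}
\sum_S\|g_S\|_2^2\le C\sigma^{-1}\vartheta^{d-3}R .
\end{equation}

Write $e=\xi/|\xi|$ and $e'=\xi'/|\xi'|$. Then
$$|\zeta|^2-\omega^2=|\xi||\xi'||e-e'|^2,\qquad\zeta=\omega e+|\xi'|(e-e').$$
For pairs contributing to $g_S$, both $e$ and $e'$ therefore lie within $C\vartheta$ of $\pm S$. So $g_S$ is unchanged if $u$ is replaced by $\|\Pi(1_Ta_{x,t})\|^2$, for a set $T\subset{\cal A}$ of volume $O(\vartheta^{d-1})$. It follows that $\|g_S\|_\infty\le C\vartheta^{d-1}$. Together with (\ref{decouple}) and (\ref{two}), this gives
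$$\|u_{\sigma,\vartheta}\|_6^6\le C\vartheta^{6-4d-1/2}\,\vartheta^{4(d-1)}\,\sigma^{-1}\vartheta^{d-3}R\le C\sigma^{-1}\vartheta^{1/2}R .$$

The frequencies of $u_{\sigma,\vartheta}$ in $t$ are $O(\sigma)$, so $\sup_t|u_{\sigma,\vartheta}|^6\le C\sigma\int|u_{\sigma,\vartheta}|^6dt$. Summing over $\vartheta$, we find that each dyadic $\sigma$ contributes at most $CR^{1/6}$ to the $L^6(dx)$ norm of the supremum over $t$.

By the Cauchy--Schwarz inequality, the frequencies $|\zeta|\le\sigma_0$ contribute at most $C(R\sigma_0^d)^{1/2}$ to $u$, uniformly in $(x,t)$. This is at most $\tau^2/2$ for $\sigma_0=c\tau^2/R$. There remain $O(\log(2R/\tau))$ values of $\sigma$, and Chebyshev's inequality completes the proof.
\end{proof}

\begin{proposition}\label{rough}
Suppose that $d\ge2$, $f$ is bounded and $\E|X_1|<\infty$. Let $\varepsilon>0$, and let $H=H(n)\in[n^{-1/d},1]$ be nonrandom. With probability tending to one, every $\h$ with $\#\{i:h_i\le H\}\ge n/2$ satisfies
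$$\|f_n(\cdot;\h)-f\|_2\ge n^{-\varepsilon}(nH^d)^{-m/d}.$$
\end{proposition}

\begin{proof}
Choose $0<\eta<\min(1,d\varepsilon/m)$, and put
$$\Lambda=n^{(1+\eta)/d},\qquad r_n=n^{\eta/(4d)}/\Lambda,\qquad\tau=n^{-\eta/50},\qquad\eta'=\eta/(400m).$$
Let ${\cal E}$ be the event that some $\h$ with $\#\{i:h_i\le H\}\ge n/2$ has error less than $(\Lambda H)^{-m}$. It suffices to prove that $\PP({\cal E})\to0$. Suppose instead that $\PP({\cal E})\ge c$ along a subsequence. On ${\cal E}$ let $\h$ be the first such vector in an enumeration of the positive rational vectors. One exists by continuity.

For $z=(x,h)$ with $h\ge0$ define $k_z\in L^2({\cal A})$ by $k_z(\xi)=e^{-i\Lambda x\cdot\xi}k(\Lambda h|\xi|)$, and put $B(h)=(1+\Lambda h)^{-m}$. By Proposition \ref{fourier}(a),
\begin{equation}\label{waves}
\|k_z\|\ge cB(h),\qquad k_z=\int a_{\Lambda x,t}\,\nu_{\Lambda h}(dt),\qquad|\nu_{\Lambda h}|(\R)\le CB(h).
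\end{equation}

\emph{Step 1: a finite set of labels.} After removing an event of probability $o(1)$ from ${\cal E}$, we may assume that $\max_i|X_i|\le n$ and
\begin{equation}\label{pairs}
\#\{(i,j):i\ne j,\ |X_i-X_j|\le2r_n\}\le n^{1-\eta/2},
\end{equation}
because the expected number of such pairs is $O(n^{1-3\eta/4})$.

Round the coordinates of $(X_i,\min(h_i,n^T))$ down to multiples of $n^{-T}$, and call the result $Z_i=(x_i,h_i')$. The $Z_i$ lie in a fixed set of cardinality at most $n^C$. If the constant $T$ is large enough, Plancherel's theorem gives, on ${\cal E}$,
\begin{equation}\label{small}
\Big\|\frac1n\sum_ik_{Z_i}-\widehat f(\Lambda\,\cdot)\Big\|\le C\Lambda^{-d/2}B(H).
\end{equation}

\emph{Step 2: a scale of bandwidths.} Let $l_0=\lceil1/\eta'\rceil$. Put $H_l=Hn^{-l\eta'}$ for $0\le l\le l_0$, and $H_{l_0+1}=0$. Let $l\le l_0$ be the largest index such that
$$\#\{i:h_i'\le H_l\}\ge q:=n/(2\log^ln).$$
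The index $0$ qualifies. Shrinking ${\cal E}$, we may assume that $l$ is constant on it and that still $\PP({\cal E})\ge c$. From now on, expectations and laws are conditional on ${\cal E}$ unless stated otherwise.

Call $z=(x,h)$ \emph{heavy} if $h<H_{l+1}$. Fewer than $q/\log n$ of the $Z_i$ are heavy. Let $G_0$ be their list. Put $y(z)=0$ for heavy $z$ and $y(z)=k_z/B(H_{l+1})$ otherwise. Then $\|y(z)\|\le C$, and
\begin{equation}\label{norm}
\|y(z)\|\ge cn^{-m\eta'}\quad\text{if }H_{l+1}\le h\le H_l .
\end{equation}
Let $Y=n^{-1}\sum_iy(Z_i)$. By (\ref{small}), $Y$ is within $C\Lambda^{-d/2}$ of a function of $G_0$. So for every random variable $G$ that determines $G_0$,
\begin{equation}\label{varsmall}
\E\|Y-\E(Y|G)\|^2\le Cn^{-1-\eta}.
\end{equation}
We will find a $G$ for which this is false.

\emph{Step 3: pinning.} Let $I,I',I_1,I_2,\dots$ be independent uniform indices in $\{1,\dots,n\}$, independent of the sample. Put $G_j=(G_0,Z_{I_1},\dots,Z_{I_j})$ and $j_0=\lceil q/\log n\rceil$. The chain rule for mutual information ${\cal I}$ gives
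$$\sum_{j<j_0}{\cal I}(Z_I;Z_{I'}\mid G_j)={\cal I}(Z_I;Z_{I_1},\dots,Z_{I_{j_0}}\mid G_0)\le C\log n .$$
Choose $j<j_0$ for which the summand is smallest, and let $G=G_j$. This variable takes at most $e^{Cq}$ values.

Let $\mu$ and $\mu_2$ be the conditional laws of $Z_I$ and $(Z_I,Z_{I'})$ given $G$. Squared Hellinger distance is at most relative entropy, so for large $n$
\begin{equation}\label{hell}
\E\,{\sf H}^2\le C\log^2n/q\le n^{-1+\eta'},\qquad{\sf H}^2:=\sum_{z,z'}\Big(\sqrt{\mu_2(z,z')}-\sqrt{\mu(z)\mu(z')}\Big)^2 .
\end{equation}

\emph{Step 4: good labels.} The positive operator $\Sigma=\sum_z\mu(z)\langle\cdot,y(z)\rangle y(z)$ has trace at most $C$. Let $\Pi$ be the projection onto its eigenvectors with eigenvalues above $n^{-1-\eta/2}$. Its rank is at most $Cn^{1+\eta/2}$. Let ${\cal B}_G$ be the set of $x\in\R^d$ such that
$$\sup_t\|\Pi a_{\Lambda x,t}\|>\tau\qquad\text{or}\qquad\mu\{z':|x'-x|\le2r_n\}>n^{-1-\eta/4}.$$
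By Proposition \ref{maximal} and Markov's inequality,
$$|{\cal B}_G|\le C\Lambda^{-d}\tau^{-12}n^{1+\eta/2}\log^6n+Cr_n^dn^{1+\eta/4}\le Cn^{-\eta/4}.$$

Each possible value of $G$ gives a nonrandom set. Under the original i.i.d.\ law, the probability that one of these sets contains at least $q/4$ observations is at most
$$e^{Cq}\big(Cn^{1-\eta/4}/q\big)^{q/4}\longrightarrow0 .$$
This probability also tends to zero conditionally on ${\cal E}$.

Call $z=(x,h)$ \emph{good} if
$$\sup_t\|\Pi a_{\Lambda x,t}\|\le2\tau\qquad\text{and}\qquad\mu\{z':|x'-x|\le r_n\}\le n^{-1-\eta/4}.$$
If $X_i\notin{\cal B}_G$, then $Z_i$ is good. So with probability tending to one, at least $q/2$ of the $Z_i$ are good and satisfy $H_{l+1}\le h_i'\le H_l$. By (\ref{waves}), $\|\Pi y(z)\|\le C\tau$ for good $z$.

\emph{Step 5: the conditional variance.} Put $\tilde y=y-\Pi y$. Let $V(z,z')={\rm Re}\langle\tilde y(z),\tilde y(z')\rangle$ if at least one of $z,z'$ is good, and $V(z,z')=0$ otherwise. Then $\int V\,d(\mu_2-\mu\otimes\mu)$ equals the conditional variance of $Y-\Pi Y$ minus the conditional variance of $n^{-1}\sum_{Z_i\text{ not good}}\tilde y(Z_i)$. Hence
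\begin{equation}\label{varbig}
\E\|Y-\E(Y|G)\|^2\ge\E\int V\,d(\mu_2-\mu\otimes\mu).
\end{equation}
Write $V=V_0+V_1$, where $V_0=V1_{\{|x-x'|\le r_n\}}$.

We have $\E\int V_0\,d\mu_2=n^{-2}\E\sum_{i,i'}V_0(Z_i,Z_{i'})$. The diagonal terms are nonnegative, and Step 4 and (\ref{norm}) bound their sum from below. The other terms are controlled by (\ref{pairs}). The definition of a good label gives $\int|V_0|\,d(\mu\otimes\mu)\le Cn^{-1-\eta/4}$. So for large $n$,
\begin{equation}\label{near}
\E\int V_0\,d(\mu_2-\mu\otimes\mu)\ge cqn^{-2-2m\eta'}-Cn^{-1-\eta/4}\ge n^{-1-\eta/100}.
\end{equation}

For the other part, (\ref{decay}), (\ref{waves}) and the choice of $\Pi$ give
\begin{align*}
\|V_1\|_\infty&\le C(\Lambda r_n)^{-(d-1)/2}+C\tau\le C\tau,\\
\int V_1^2\,d(\mu\otimes\mu)&\le{\rm tr}\big((\Sigma-\Pi\Sigma)^2\big)\le Cn^{-1-\eta/2}.
\end{align*}
Apply the identity $a-b=(\sqrt a-\sqrt b)^2+2\sqrt b(\sqrt a-\sqrt b)$ to $\mu_2$ and $\mu\otimes\mu$. The Cauchy--Schwarz inequality and (\ref{hell}) yield
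\begin{equation}\label{far}
\E\Big|\int V_1\,d(\mu_2-\mu\otimes\mu)\Big|\le C\tau\E{\sf H}^2+C\big(n^{-1-\eta/2}\E{\sf H}^2\big)^{1/2}\le Cn^{-1-\eta/60}.
\end{equation}
By (\ref{varbig})--(\ref{far}), $\E\|Y-\E(Y|G)\|^2\ge\frac12n^{-1-\eta/100}$ for large $n$. This contradicts (\ref{varsmall}).
\end{proof}

\section{Optimal rates}\label{rates}

\subsection{The rate for the oracle estimator}

\begin{theorem}\label{oracle}
Let $d\ge1$, let $K$ satisfy {\rm(K)}, and let $\gamma$ be given by {\rm(\ref{gamma})}.

{\rm(a)} If $f$ is bounded and has finite moments of all orders, then $\PP(\Delta_n\ge n^{-\gamma-\varepsilon})\to1$ for every $\varepsilon>0$.

{\rm(b)} If $f$ satisfies {\rm(F$_\alpha$)} with $0<\alpha\le\gamma$, then $\E\Delta_n^2\le Cn^{-2\alpha+\varepsilon}$ for every $\varepsilon>0$, where $C$ depends only on $d,K,\alpha,\varepsilon,M$.

{\rm(c)} Suppose that $f$ is a finite mixture of nondegenerate normal densities, or that $s\le3$ and $f$ has compact support and three bounded derivatives on $\R^d$. Then
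$$\E\Delta_n^2=n^{-2\gamma+o(1)}\qquad\text{and}\qquad\frac{\log\Delta_n}{\log n}\longrightarrow-\gamma\quad\text{in probability}.$$
\end{theorem}

\begin{proof}
If $\gamma=1/2$, which is always so when $d=1$, part (a) follows from Proposition \ref{large}. Otherwise $d\ge2$. Take $H=n^{-\gamma/2}$, so that
$$H^2=(nH^d)^{-m/d}=n^{-\gamma}.$$
Proposition \ref{rough} covers the vectors $\h$ with at least half of their entries at most $H$. Proposition \ref{large} covers all the others. This proves (a).

Part (b) is Proposition \ref{upper} with $\eta$ small.

For (c) it is enough to check (F$_\gamma$) by Proposition \ref{classes}, which covers normal mixtures directly. Let $s\le3$. If $d\le2$, then $\gamma\le1/2\le2/(d+2)$. If $d\ge7$, then $m\le d$, and again $\gamma\le2/(d+2)$. For $d=3,4,5,6$, the exponent $\gamma$ is at most $10/21$, $11/30$, $3/10$, $13/51$, respectively. Each of these values is smaller than both $5/(2d+4)$ and $3/(d+3)$.
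\end{proof}

\subsection{The rate for the true estimator}

A true estimator must choose $\h$ without knowing $f$. Define
$${\cal R}_n=\inf_{\h(\cdot)}\ \sup_{f\in{\cal P}(\beta,L)}\E\|f_n(\cdot;\h(X_1,\dots,X_n))-f\|_2^2,$$
where the infimum is over all measurable bandwidth rules. For $L$ sufficiently large, the minimax risk over all estimators has exact order $n^{-2\beta/(2\beta+d)}$. It is attained by a kernel estimator with a signed kernel of high order \cite{IK}.

\begin{theorem}\label{true}
Let $d\ge1$, let $K$ satisfy {\rm(K)} with $s\le3$, let $\beta>0$, and let $L$ be sufficiently large. Then
$${\cal R}_n\asymp n^{-2\beta/(2\beta+d)}\quad\text{if }\ \frac\beta{2\beta+d}<\gamma,\qquad\quad{\cal R}_n=n^{-2\gamma+o(1)}\quad\text{otherwise}.$$
\end{theorem}

\begin{proof}
The lower bounds follow from the unrestricted minimax rate and Theorem \ref{oracle}(a). If $\beta\le2$, a common bandwidth attains the minimax rate. This is the first case of the theorem, since $m>d/2$ implies $\gamma>2/(4+d)$.

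Let $\beta>2$, and let $\tilde f$ attain the unrestricted minimax rate. We use a minimum distance rule, in the spirit of Yatracos \cite{Ya}. Let $\h^*$ be the first positive rational vector for which $\|f_n(\cdot;\h)-\tilde f\|_2$ is within $1/n$ of its infimum. The triangle inequality gives
\begin{equation}\label{md}
\|f_n(\cdot;\h^*)-f\|_2\le2\|\tilde f-f\|_2+\Delta_n+1/n .
\end{equation}

Suppose that $\beta\ge3$ or $\gamma\le2/(d+2)$. As in the preceding proof, (F$_\gamma$) holds uniformly on ${\cal P}(\beta,L)$. Both upper bounds then follow from (\ref{md}) and Theorem \ref{oracle}(b).

In the remaining case $\beta<3$ and $3\le d\le6$, so
$$\frac\beta{2\beta+d}<\frac2{d+2}<\gamma .$$
We then use (\ref{md}) and Theorem \ref{oracle}(b) with $\alpha=2/(d+2)$.
\end{proof}

\section{Examples}\label{examples}

The table lists $\gamma$ for the usual radial kernels. When $\gamma<1/2$, the number in parentheses is $\beta^*=d\gamma/(1-2\gamma)$. By Theorem \ref{true}, variable bandwidths attain the minimax rate on ${\cal P}(\beta,L)$, with $L$ large, for $\beta<\beta^*$. They miss it by a power of $n$ for $\beta>\beta^*$. When $\gamma=1/2$ they attain it for every $\beta$.

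\begin{center}
\small
\begin{tabular}{l|ccccc}
kernel&$d=1$&$d=2$&$d=3$&$d=4$&$d=5$\\ \hline
uniform&$1/2$&$3/7\ (6)$&$1/3\ (3)$&$5/18\ (5/2)$&$6/25\ (30/13)$\\
Epanechnikov&$1/2$&$1/2$&$2/5\ (6)$&$7/22\ (7/2)$&$4/15\ (20/7)$\\
biweight&$1/2$&$1/2$&$4/9\ (12)$&$9/26\ (9/2)$&$2/7\ (10/3)$\\
triweight, tricube&$1/2$&$1/2$&$10/21\ (30)$&$11/30\ (11/2)$&$3/10\ (15/4)$
\end{tabular}
\end{center}

Consider the rate $n^{-4/(8+d)}$, which the square root law achieves in \cite{NS} on regions where $f$ is bounded below. On ${\cal P}(4,L)$ with $L$ large, it is attainable in $L^2(\R^d)$ exactly when $d\le2$ for the uniform kernel and $d\le3$ for the Epanechnikov kernel. For the biweight, triweight and tricube kernels it is attainable exactly when $d\le4$.

We have not identified the factor $n^{o(1)}$, so at $\beta=\beta^*$ only the exponent is determined. The lower bound of Theorem \ref{oracle} assumes finite moments of all orders and says nothing about heavy-tailed densities. The rule $\h^*$ shows that the rates are attainable, but we do not claim that it can be computed efficiently.

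\begin{thebibliography}{99}
\small
\bibitem{Ab} Abramson, I. S. (1982). On bandwidth variation in kernel estimates -- a square root law. \emph{Ann. Statist.} 10, 1217--1223.
\bibitem{Be} Beck, J. (1987). Irregularities of distribution I. \emph{Acta Math.} 159, 1--49.
\bibitem{BD} Bourgain, J. and Demeter, C. (2015). The proof of the $l^2$ decoupling conjecture. \emph{Ann. of Math.} 182, 351--389.
\bibitem{BLM} Bourgain, J., Lindenstrauss, J. and Milman, V. (1989). Approximation of zonoids by zonotopes. \emph{Acta Math.} 162, 73--141.
\bibitem{BMP} Breiman, L., Meisel, W. and Purcell, E. (1977). Variable kernel estimates of multivariate densities. \emph{Technometrics} 19, 135--144.
\bibitem{DL} Devroye, L. and Lugosi, G. (2000). Variable kernel estimates: on the impossibility of tuning the parameters. In \emph{High Dimensional Probability II}. Birkh\"auser.
\bibitem{Ep} Epanechnikov, V. A. (1969). Non-parametric estimation of a multivariate probability density. \emph{Theory Probab. Appl.} 14, 153--158.
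\bibitem{Er} Erd\'elyi, A. (1956). \emph{Asymptotic Expansions}. Dover.
\bibitem{FS} Frank, R. L. and Sabin, J. (2017). Restriction theorems for orthonormal functions, Strichartz inequalities, and uniform Sobolev estimates. \emph{Amer. J. Math.} 139, 1649--1691.
\bibitem{GS} Gin\'e, E. and Sang, H. (2010). On the estimation of smooth densities by strict probability densities at optimal rates in sup-norm. arXiv:1006.0971.
\bibitem{HHM} Hall, P., Hu, T. C. and Marron, J. S. (1995). Improved variable window kernel estimates of probability densities. \emph{Ann. Statist.} 23, 1--10.
\bibitem{IK} Ibragimov, I. A. and Khasminskii, R. Z. (1980). Estimation of distribution density. \emph{Zap. Nauchn. Sem. LOMI} 98, 61--85.
\bibitem{JMH} Jones, M. C., McKay, I. J. and Hu, T. C. (1994). Variable location and scale kernel density estimation. \emph{Ann. Inst. Statist. Math.} 46, 521--535.
\bibitem{KKS} Kinoshita, S., Ko, H. and Shiraki, S. (2025). Maximal estimates for orthonormal systems of wave equations. Preprint.
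\bibitem{KLS} Ko, H., Lee, S. and Shiraki, S. (2025). Maximal estimates for orthonormal systems of wave equations with sharp regularity. Preprint.
\bibitem{LT} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem{McK} McKay, I. J. (1993). A note on bias reduction in variable-kernel density estimates. \emph{Canad. J. Statist.} 21, 367--375.
\bibitem{Mo} Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19, 385--403.
\bibitem{NS} Nakarmi, J. and Sang, H. (2017). Central limit theorem for the variable bandwidth kernel density estimators. arXiv:1712.00541.
\bibitem{RT} Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{Proc. SODA 2012}, 373--387.
\bibitem{SS} Sain, S. R. and Scott, D. W. (1996). On locally adaptive density estimation. \emph{J. Amer. Statist. Assoc.} 91, 1525--1534.
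\bibitem{St1} Stein, E. M. (1970). \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.
\bibitem{St2} Stein, E. M. (1993). \emph{Harmonic Analysis}. Princeton University Press.
\bibitem{Ta} Talagrand, M. (1990). Embedding subspaces of $L_1$ into $\ell_1^N$. \emph{Proc. Amer. Math. Soc.} 108, 363--369.
\bibitem{TS} Terrell, G. R. and Scott, D. W. (1992). Variable kernel density estimation. \emph{Ann. Statist.} 20, 1236--1265.
\bibitem{TLR} Turner, P., Liu, J. and Rigollet, P. (2020). A statistical perspective on coreset density estimation. arXiv:2011.04907.
\bibitem{Wo} Wolff, T. (2000). Local smoothing type estimates on $L^p$ for large $p$. \emph{Geom. Funct. Anal.} 10, 1237--1288.
\bibitem{Ya} Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 768--774.
\end{thebibliography}

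\end{document}
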